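# Gaussian Tilting under Log-Concave Priors: Dimension-Free Guarantees and the Cost of Skewness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian tilting surrogate of de Montella and Sager replaces the expected information gain (EIG) by a time-additive objective that is exact for linear models with Gaussian priors. We ask how much of this accuracy survives when the prior is only log-concave. For centrally symmetric priors, the surrogate is within a factor $2e/(e-1)<3.17$ of the EIG, in every dimension and for every design. Without symmetry, it can still overestimate the EIG by at most this factor, but it can underestimate it polynomially: the worst-case factor in dimension $n$ lies between $n^{1/12}$ and $Cn^2$. The loss comes from a drift of the tilted mean. Accounting for the drift gives a simpler adjoint-compatible criterion, the negative logarithm of the normalizing constant of the tilt. For every log-concave prior, this criterion lies between $1/2$ and $e/(e-1)$ times the EIG, and its additive error is at most half the effective dimension, which is sharp.

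## 1 Introduction

The expected information gain is a standard objective in Bayesian experimental design [2, 3]. It is hard to use in optimal control, because the value of each measurement depends on a random posterior. De Montella and Sager [1] remove this dependence by replacing the posterior with a deterministic Gaussian tilt of the prior, centred at the prior mean and driven by the accumulated Fisher information. They prove that the resulting surrogate is exact for linear models with Gaussian priors, and asymptotically exact for priors converging to a Gaussian.

The surrogate is intended for non-Gaussian priors, and for these no error bound appears to be known. Log-concave priors are the natural class to examine. They include uniform distributions on boxes and polytopes, truncated Gaussians and Laplace priors, and the class is closed under tilting. Does the surrogate remain within a constant factor of the EIG on this class?

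Existing certificates for the EIG, such as those based on logarithmic Sobolev inequalities [4, 5], concern other criteria. The closest results come from convex geometry. Bobkov and Madiman [6] showed that the entropy of a log-concave vector in $\mathbb R^n$ exceeds its min-entropy by at most $n$. Bizeul [7] derived small-ball estimates from stochastic localization, giving a second proof of the slicing theorem [8]. Brazitikos [9] and Brazitikos and Milman [10] use centred Gaussian tilts as a deterministic substitute for localization, and [10] bounds their normalizing constants in terms of the covariance. That analysis follows a single ray of precision matrices, whereas a design produces an arbitrary increasing path.

In the present work, we show that the answer depends on symmetry. Symmetric priors admit a dimension-free guarantee. For skewed priors, a path of precision matrices can steer the tilted distribution so that almost every parameter looks already known at the moment it is measured. We then give a modified criterion that has a dimension-free guarantee for all log-concave priors.

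The main tool is an inequality of independent interest: around a log-concave prior, the square root of the EIG is 1-Lipschitz with respect to the square root of relative entropy. Its proof uses Eldan's stochastic localization [11] in its Bayesian form [12]. Driving two localizations with the same noise is borrowed from Klartag and Lehec [13], and comparing covariance processes from Eldan and Mikulincer [14]. We use neither the slicing theorem nor its strengthenings. All results concern models that are linear in the parameter, with Gaussian noise.

Section 2 fixes the setting and Section 3 introduces the modified criterion. Section 4 contains the error analysis, and Section 5 the resulting control problem. Technical lemmas are collected in the appendix.

## 2 Problem Formulation

### 2.1 Model and observation setting

**Observation model.** The parameter $\theta\in\mathbb R^n$ has a log-concave prior density $p_0$. As in [1], the reference point of the tilt is the prior mean, which we take to be the origin. A design $(w,u)$ consists of sampling weights $w_{i,d}\in\{0,1\}$ and a control $u$. An active sensor $d$ returns, at time $t_i$,
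$$y_{i,d}=H_{i,d}\theta+b_{i,d}+\varepsilon_{i,d},\qquad \varepsilon_{i,d}\sim\mathcal N(0,R_{i,d}),$$
with independent noises. The quantities $H_{i,d}$ and $b_{i,d}$ may depend on $u$. This covers controlled differential equations that are affine in the state and the parameter, observed by linear sensors. Set
$$\Delta_i=\sum_d w_{i,d}H_{i,d}^\top R_{i,d}^{-1}H_{i,d},\qquad F_i=\sum_{j\le i}\Delta_j,\qquad F=F_M,$$
where $M$ is the number of sampling times. We write $|x|_A^2=x^\top Ax$, $D$ for relative entropy, and $C$ for absolute constants.

**Log-concave measures.** We use the following standard facts.

- **(F1)** Linear images and convolutions of log-concave measures are log-concave [15].
- **(F2)** Suppose $\mu$ has density $e^{-V}$ on its affine hull, with $V-s|x|^2/2$ convex. Then $\operatorname{Cov}\mu\preceq I/s$ and $D(\nu\|\mu)\ge \frac s2W_2^2(\nu,\mu)$ for all $\nu$ [16].
- **(F3)** If $\mu$ is log-concave and $\mu(\|x\|\le1)\ge2/3$ for a seminorm $\|\cdot\|$, then $\mu(\|x\|>r)\le2^{-r/2}$ for $r\ge1$ (Borell's lemma [15]).
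- **(F4)** If $X\in\mathbb R^K$ has density proportional to $e^{-\Phi}$ with $\Phi$ convex, then $\mathbb E\Phi(X)\le\inf\Phi+K$ [6].
- **(F5)** A nonnegative log-concave random variable satisfies $\mathbb EX^2\le2(\mathbb EX)^2$ [15].

### 2.2 Design objectives

**Expected information gain.** For a law $\nu$ and a matrix $A\succeq0$, let
$$\mathcal I(\nu,A)=I(\theta;A^{1/2}\theta+Z),\qquad\theta\sim\nu,\quad Z\sim\mathcal N(0,I).$$
By sufficiency, $J_{\rm EIG}=\mathcal I(p_0,F)$. The Gaussian maximum-entropy bound gives
$$\mathcal I(\nu,A)\le\tfrac12\log\det(I+A\operatorname{Cov}\nu)\le\tfrac12\int|\theta|_A^2\,d\nu.\tag{1}$$

**Gaussian tilting surrogate.** The surrogate of [1] is
$$J_{\rm tilt}=\sum_{i=1}^M\mathcal I(q_{i-1},\Delta_i),\qquad q_i(\theta)\propto e^{-|\theta|_{F_i}^2/2}p_0(\theta).$$
Unlike $J_{\rm EIG}$, it depends on the order of the measurements.

Some assumption on the prior is necessary. If $\theta=\pm1$ with equal probability, tilting has no effect. Repeating one measurement $M$ times then makes $J_{\rm tilt}$ proportional to $M$, while $J_{\rm EIG}\le\log2$.

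## 3 The normalizer surrogate

Define
$$\Lambda(\nu,A)=-\log\int e^{-|\theta|_A^2/2}\,d\nu,\qquad J_{\rm norm}=\Lambda(p_0,F).$$
Since normalizing constants multiply along successive tilts, this criterion has an exact chain rule:
$$J_{\rm norm}=\sum_{i=1}^M\Lambda(q_{i-1},\Delta_i).\tag{2}$$

**Remark 1 (The drift term).** Let $q_i$ have mean $\bar\theta_i$ and covariance $\Sigma_i$. To first order in $\Delta_i$, the $i$-th term of $J_{\rm tilt}$ is $\frac12\operatorname{tr}(\Sigma_{i-1}\Delta_i)$. The $i$-th term of (2) is
$$\tfrac12\operatorname{tr}(\Sigma_{i-1}\Delta_i)+\tfrac12|\bar\theta_{i-1}|^2_{\Delta_i}.$$
Under dense sampling, the two criteria therefore differ only through the drift of the tilted mean away from the reference point. This drift vanishes for symmetric priors.

## 4 Error Analysis of the Surrogate Objectives

We first prove the stability inequality and use it to compare $\Lambda$ with $\mathcal I$. Applying the comparison at every stage yields the guarantees for $J_{\rm tilt}$. We then show that symmetry cannot be dropped.

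### 4.1 Stability of the expected information gain

**Lemma 1 (Stability around a log-concave prior).** *Let $\mu$ be log-concave and let $\nu$ be any law with finite second moment. For every $A\succeq0$,*
$$\Big|\sqrt{\mathcal I(\mu,A)}-\sqrt{\mathcal I(\nu,A)}\Big|\le\sqrt{D(\nu\|\mu)}.$$

*Proof.* Assume $D(\nu\|\mu)<\infty$. Replacing $\theta$ by $A^{1/2}\theta$ preserves log-concavity and does not increase $D$, so we may take $A=I$. Suppose first that both supports are compact.

Let $W$ be a Brownian motion. Define
$$\mu_t(dx)\propto e^{y_t\cdot x-t|x|^2/2}\mu(dx),\qquad dy_t=a_t\,dt+dW_t,\qquad y_0=0,$$
where $a_t$ is the mean of $\mu_t$. Let $\Gamma_t$ be its covariance. The drift is a Lipschitz function of $y_t$, so there is a unique strong solution. By [11, 12], $(\mu_t)$ is a martingale, $\mu_t$ is distributed as the posterior after an observation of precision $tI$, and
$$\log\frac{d\mu_t}{d\mu}(x)=\int_0^t(x-a_s)\cdot dW_s-\frac12\int_0^t|x-a_s|^2ds,$$
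$$da_t=\Gamma_t\,dW_t,\qquad \frac d{dt}\mathbb E\operatorname{tr}\Gamma_t=-\mathbb E\|\Gamma_t\|_{\rm HS}^2 .$$
The I-MMSE formula [17] states that $\frac d{dt}\mathcal I(\mu,tI)=\frac12\mathbb E\operatorname{tr}\Gamma_t$. Integrating by parts,
$$\mathcal I(\mu,I)=\tfrac12\mathbb E\operatorname{tr}\Gamma_1+\tfrac12\int_0^1t\,\mathbb E\|\Gamma_t\|_{\rm HS}^2\,dt.\tag{3}$$

Construct $\nu_t,a'_t,\Gamma'_t$ from $\nu$ in the same way, with the same $W$. Then
$$\log\frac{d\nu_1}{d\mu_1}(x)=\log\frac{d\nu}{d\mu}(x)+\int_0^1(a_t-a_t')\cdot dW_t+\frac12\int_0^1\big(|x-a_t|^2-|x-a'_t|^2\big)dt.$$
Integrate against $\nu_1$ and take expectations. The martingale property of $(\nu_t)$ gives
$$\mathbb ED(\nu_1\|\mu_1)=D(\nu\|\mu)+\tfrac12\int_0^1\mathbb E|a_t-a'_t|^2dt.$$
On the other hand, $\mu_1$ satisfies (F2) with $s=1$. Bounding $W_2$ below by means and variances,
$$D(\nu_1\|\mu_1)\ge\tfrac12|a_1-a_1'|^2+\tfrac12\Big(\sqrt{\operatorname{tr}\Gamma_1}-\sqrt{\operatorname{tr}\Gamma_1'}\Big)^2.$$
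By Itô's isometry,
$$\mathbb E|a_1-a_1'|^2-\int_0^1\mathbb E|a_t-a_t'|^2dt=\int_0^1t\,\mathbb E\|\Gamma_t-\Gamma_t'\|_{\rm HS}^2\,dt.$$
The last three displays combine to give
$$D(\nu\|\mu)\ge\tfrac12\mathbb E\Big(\sqrt{\operatorname{tr}\Gamma_1}-\sqrt{\operatorname{tr}\Gamma_1'}\Big)^2+\tfrac12\int_0^1t\,\mathbb E\|\Gamma_t-\Gamma'_t\|_{\rm HS}^2\,dt.$$
The right-hand side is the squared distance between two vectors of a Hilbert space. By (3), their squared norms are $\mathcal I(\mu,I)$ and $\mathcal I(\nu,I)$. The triangle inequality gives the claim.

In general, condition both measures on the ball $B_R$ and let $R\to\infty$. The relative entropy converges by dominated convergence. For $\rho\in\{\mu,\nu\}$, the chain rule and (1) show that
$$0\le\mathcal I(\rho,I)-\rho(B_R)\,\mathcal I\big(\rho(\cdot\mid B_R),I\big)\le H_2(\rho(B_R))+\tfrac12\int_{B_R^c}|x|^2d\rho,$$
where $H_2$ is the binary entropy. The upper bound tends to zero, so both informations converge. ∎

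### 4.2 Accuracy of the normalizer surrogate

For a law $\mu$ with covariance $\Sigma$, let $d_{\rm eff}(A)=\operatorname{tr}\big(\Sigma A(I+\Sigma A)^{-1}\big)\le n$.

**Proposition 1 (Normalizer bounds).** *Let $\mu$ be log-concave and $A\succeq0$. Write $\mathcal I=\mathcal I(\mu,A)$ and $\Lambda=\Lambda(\mu,A)$.*

1. *We have $\mathcal I\le2\Lambda$ and $\mathcal I\le\Lambda+\frac12d_{\rm eff}(A)$.*
2. *If $\mu$ has mean zero, then $\Lambda\le\frac e{e-1}\mathcal I$ and $\Lambda\le\mathcal I+\frac12d_{\rm eff}(A)$.*

*In particular, for every log-concave prior and every design,*
$$\tfrac12J_{\rm EIG}\le J_{\rm norm}\le\tfrac e{e-1}J_{\rm EIG},\qquad|J_{\rm norm}-J_{\rm EIG}|\le\tfrac12d_{\rm eff}(F).$$

*Proof.* As before, take $A=I$. Let $v(t)$ be the minimum mean-square error for estimating $\theta$ from an observation of precision $tI$. Comparison with the best linear estimator gives $v(1)\le d_{\rm eff}(I)$. Define
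$$\ell(y)=-\log\int e^{-|x-y|^2/2}\mu(dx),$$
so that $\ell(0)=\Lambda$. This function is convex by (F1). Its Hessian is $I$ minus the posterior covariance, so $\nabla\ell$ is 1-Lipschitz.

*1. Upper bounds on $\mathcal I$.* Let $q\propto e^{-|x|^2/2}\mu$, so that $\Lambda=D(q\|\mu)+\frac12\int|x|^2dq$. Lemma 1 and (1) give
$$\sqrt{\mathcal I}\le\sqrt{D(q\|\mu)}+\Big(\tfrac12\int|x|^2dq\Big)^{1/2}\le\sqrt{2\Lambda}.$$

Next, $Y=\theta+Z$ has density $(2\pi)^{-n/2}e^{-\ell}$. Hence $\mathbb E\ell(Y)=\mathcal I+n/2$. Integration by parts gives
$$\mathbb E\nabla\ell(Y)=0,\qquad\mathbb E[Y\cdot\nabla\ell(Y)]=n,\qquad\mathbb E|\nabla\ell(Y)|^2=n-v(1).$$
A convex function with 1-Lipschitz gradient satisfies
$$\ell(0)\ge\ell(Y)-Y\cdot\nabla\ell(Y)+\tfrac12|\nabla\ell(Y)-\nabla\ell(0)|^2.$$
Taking expectations yields $\Lambda\ge\mathcal I-v(1)/2$.

*2. Upper bounds on $\Lambda$.* The Gibbs variational principle gives
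$$\ell(y)\le D(\rho\|\mu)+\tfrac12\int|x-y|^2d\rho$$
for every $\rho$ and $y$. Take for $\rho$ the posterior at precision $tI$, and for $y$ its mean $a_t$. Since $\mathbb Ea_t=0$, Jensen's inequality and the I-MMSE formula give
$$\Lambda\le\mathbb E\ell(a_t)\le\mathcal I(\mu,tI)+\tfrac12v(t)=e^{-t}\frac d{dt}\big(e^t\,\mathcal I(\mu,tI)\big).$$
The case $t=1$ is the additive bound. Multiplying by $e^t$ and integrating over $[0,1]$ gives $(e-1)\Lambda\le e\,\mathcal I$. ∎

**Remark 2 (Sharpness).** For $F=tI$ and $t\to\infty$, we have $d_{\rm eff}(F)\to n$ and
$$J_{\rm norm}-J_{\rm EIG}\to-\log p_0(0)-h(p_0)+n/2,$$
where $h$ is differential entropy. This limit is $n/2$ for a uniform prior on a cube and $-n/2$ for a product Laplace prior. The additive bound is thus sharp on both sides, in every dimension.

### 4.3 Guarantees for the Gaussian tilting surrogate

Set $\kappa=2e/(e-1)<3.17$.

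**Proposition 2 (Tilting bounds).** *For every log-concave prior on $\mathbb R^n$ and every design,*
$$\frac1{Cn^2}\,J_{\rm EIG}\le J_{\rm tilt}\le\kappa\,J_{\rm EIG}.$$
*If the prior is symmetric about its mean, then*
$$\kappa^{-1}J_{\rm EIG}\le J_{\rm tilt}\le\kappa\,J_{\rm EIG}.$$

*Proof.* Every $q_i$ is log-concave. Proposition 1 and (2) give
$$J_{\rm tilt}\le2\sum_i\Lambda(q_{i-1},\Delta_i)=2J_{\rm norm}\le\kappa J_{\rm EIG}.$$
If $p_0$ is symmetric, every $q_i$ has mean zero. The second part of Proposition 1 then applies at every stage, and
$$J_{\rm tilt}\ge\tfrac{e-1}e\,J_{\rm norm}\ge\kappa^{-1}J_{\rm EIG}.$$
In the general case, Lemma 2 in the appendix gives $\Lambda(q_{i-1},\Delta_i)\le Cn^2\,\mathcal I(q_{i-1},\Delta_i)$. Summing over $i$ and using $J_{\rm EIG}\le2J_{\rm norm}$ completes the proof. ∎

For a symmetric prior, a maximizer of $J_{\rm tilt}$ over any set of designs therefore attains at least $\kappa^{-2}$ times the optimal EIG.

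### 4.4 Failure under skewed priors

**Proposition 3 (Polynomial underestimation).** *For all sufficiently large $n$, there are a log-concave prior on $\mathbb R^n$ and a design such that*
$$J_{\rm EIG}\ge n^{1/12}J_{\rm tilt}.$$
*Each observation is a noisy reading of some coordinates of $\theta$. The inequality persists if each reading is split into any number of consecutive readings with the same total precision.*

The parameter consists of a point $x$ of a simplex and of blocks $z_j$, each confined to a cube whose radius depends on $x$. The prior concentrates near a vertex where all radii equal one. Just before $z_k$ is read, the earlier tilts have moved $x$ to a vertex where the cube of $z_k$ is much smaller than the noise. The surrogate then records almost no information. Reading the single coordinate $x_k$ moves $x$ to the next vertex.

*Proof.* In this proof and in Lemmas 3 and 4, we do not translate the prior mean to the origin.

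*1. The prior.* Let $\sigma$ be a large integer, and set
$$S=2^\sigma,\qquad L=S^5,\qquad B=\sigma^2L,\qquad K=2\sigma B,\qquad m=S^{16}.$$
The block sizes are $n_0=mB$ and $n_j=2^{\lfloor(j-1)/B\rfloor}m$ for $1\le j\le K+L$. Put $N_k=\sum_{j=0}^kn_j$ and $N=N_K=S^2n_0=\sigma^2S^{23}$. The sequence $(n_j)_{j\ge1}$ is nondecreasing, and for $1\le k\le K$,
$$N_k\ge Bn_k,\qquad n_j\le2n_k\quad(k\le j\le k+L).\tag{4}$$

Define radii by $r_{j,0}=1$ for all $j$ and, for $1\le l\le K$, by $r_{0,l}=S/L$ and
$$r_{j,l}=\frac1L\begin{cases}\min(L,\,1+j-l),&j\ge l,\\ \min(S,\,1+l-j),&1\le j\le l.\end{cases}$$
Let $x=(x_1,\dots,x_K)$ range over the simplex where all $x_l\ge0$ and $x_0:=1-\sum_{l\ge1}x_l\ge0$. Let $e_l$ be the vertex with $x_l=1$. Set
$$r_j(x)=\sum_{l=0}^Kr_{j,l}x_l,\qquad c_0=0,\qquad c_l=N_l/2\quad(l\ge1).$$
The parameter $\theta=(x,z_0,\dots,z_{K+L})$, with $z_j\in\mathbb R^{n_j}$, has density proportional to
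$$\exp\Big(\sum_lc_lx_l\Big)\prod_j\mathbf 1\{|z_j|_\infty\le r_j(x)\}.$$
This density is log-affine on a polytope, hence log-concave. The dimension is less than $3N$, and the mean has the form $(\bar x,0)$.

*2. The design.* Read $z_0,z_1,x_1,z_2,x_2,\dots,z_K,x_K$ in this order. Each coordinate of a block is read with total precision $t=16\sigma S^8$, and each $x_k$ with total precision $\lambda=S^{41}$.

Lemma 4 in the appendix establishes two facts. First, $\eta:=\sum_{l\ge1}\bar x_l\le8\sigma/m$. Second, $\mathbb E(1-x_k)\le1/L$ under every tilted distribution that occurs while $z_k$ is being read, for $1\le k\le K$.

*3. The EIG is large.* Let $z=(z_0,\dots,z_K)\in\mathbb R^N$. By concavity of the logarithm, $\mathbb E_{p_0}\log r_j(x)\ge-\eta\log L\ge-\log2$. Hence
$$h(z\mid x)=\sum_{j\le K}n_j\,\mathbb E\log\big(2r_j(x)\big)\ge0.$$
Keeping only the readings of $z$,
$$J_{\rm EIG}\ge h(z+Z/\sqrt t)-h(Z/\sqrt t)\ge h(z\mid x)+\frac N2\log\frac t{2\pi e}\ge2\sigma N.$$

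*4. The surrogate is small.* While $z_k$ is being read, with $k\ge1$, the bound $r_k(x)\le1/L+(1-x_k)$ gives $\mathbb Er_k(x)\le2/L$. By (F1) and (F5), $\mathbb Er_k(x)^2\le8/L^2$. By (1), all readings of $z_k$ together contribute at most $4n_kt/L^2=64\sigma n_k/S^2$.

Now consider $x_k$ or a coordinate of $z_0$, after it has received precision $s$. It lies in $[-1,1]$, so (F1) and (F2) bound its tilted variance by $\min(1,1/s)\le2/(1+s)$. By (1) and Hadamard's inequality, raising its precision to $s'$ contributes at most
$$\frac12\log\Big(1+\frac{2(s'-s)}{1+s}\Big)\le\log\frac{1+s'}{1+s}.$$
These bounds telescope. However the readings are split,
$$J_{\rm tilt}\le\frac{64\sigma N}{S^2}+n_0\log(1+t)+K\log(1+\lambda)\le\frac{C\sigma N}{S^2}.$$

*5. Conclusion.* We have shown that $J_{\rm EIG}/J_{\rm tilt}\ge S^2/C$ in a dimension below $3\sigma^2S^{23}$. Given $n$, choose the largest $\sigma$ with $3\sigma^2S^{23}\le n$, and add independent, unobserved Gaussian coordinates. Then $n^{1/12}\le C\sigma^{1/6}S^{23/12}=o(S^2)$. ∎

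**Remark 3 (Effect on the selected design).** Offer a second design that reads only one of the added Gaussian coordinates, with EIG twice the surrogate value of the first design. The surrogate is exact on the second design and prefers it. This choice loses a factor of at least $n^{1/12}/2$ in EIG.

## 5 Adjoint-compatible optimal control formulation

The criterion $J_{\rm norm}$ depends on the design only through the final Fisher matrix. It can therefore serve as the terminal objective of the Fisher-based control problem of [18]:
$$\max_{u,w}\ \Lambda\big(p_0,F(T)\big)\quad\text{subject to}\quad\dot F=\sum_dw_d\,H_d^\top R_d^{-1}H_d,\qquad F(0)=0,$$
together with the state, sensitivity and budget equations. Fractional weights are interpreted as scaling the precision of a sensor. The terminal condition for the adjoint of $F$ is
$$\nabla_F\Lambda=\tfrac12\int\theta\theta^\top q_T(\theta)\,d\theta,$$
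where $q_T$ is the final tilt. The objective is concave in $F$, hence concave in $w$ for fixed $u$. It requires one integral over the prior, and no noise quadrature or pairwise likelihood sums.

By Proposition 1, for every log-concave prior, a global maximizer attains at least $\kappa^{-1}>0.31$ times the optimal EIG. It also loses at most $n$ nats. These guarantees refer to the exact prior, since a Dirac mixture is generally not log-concave. A quadrature that computes the normalizing constant within a factor $e^{\pm\epsilon}$ changes the objective by at most $\epsilon$.

## 6 Conclusion

In linear models, Gaussian tilting approximates the EIG within a universal factor for symmetric log-concave priors. For skewed log-concave priors, its worst-case loss is polynomial in the dimension, even under arbitrarily fine sampling. The normalizer surrogate accounts for the drift of the tilted mean and has a universal guarantee on the whole class.

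We have not determined the exact growth of the worst-case loss between $n^{1/12}$ and $n^2$, and we do not claim that the multiplicative constants are optimal. Models that are nonlinear in the parameter lie outside this analysis.

## Appendix A Technical Lemmas

Lemma 2 completes the proof of Proposition 2. Lemmas 3 and 4 complete the proof of Proposition 3.

**Lemma 2.** *Let $p_0$ be a centred log-concave density and let $q\propto e^{-|\theta|_P^2/2}p_0$ with $P\succeq0$. Then $\Lambda(q,\Delta)\le Cn^2\,\mathcal I(q,\Delta)$ for every $\Delta\succeq0$.*

*Proof.* Assume $\Delta\ne0$. Let $a$ be the mean of $q$, and set
$$f(s)=-\log\int e^{-s|\theta-a|_\Delta^2/2}\,dq.$$
This function is concave and increases from $0$ to $\infty$. Proposition 1, applied to the centred translate of $q$, gives $f(1)\le\frac e{e-1}\mathcal I(q,\Delta)$. It thus suffices to prove $\Lambda(q,\Delta)\le Cn^2f(1)$.

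Put $Q=P+s\Delta$. Completing the square gives $|\theta|_P^2+s|\theta-a|_\Delta^2\ge|\theta-b|_Q^2$ for some $b$. Apply the first part of Proposition 1 to a translate of $p_0$, and the second part to $p_0$ itself:
$$\Lambda(p_0,P)+f(s)\ge\mathcal I(p_0,Q)-\tfrac n2\ge\Lambda(p_0,Q)-n.$$
Equivalently,
$$\Lambda(q,s\Delta)\le f(s)+n.\tag{5}$$
If $f(1)\ge1/10$, the claim follows by taking $s=1$.

Otherwise, choose $s>1$ with $f(s)=1/10$. By concavity, $f(1)\ge1/(10s)$. Write $\|\cdot\|=|\cdot|_{s\Delta}$. Markov's inequality gives
$$q(\|\theta-a\|>1)\le\frac{1/10}{1-e^{-1/2}}<\frac13.$$
By (F3), $\mathbb E_q\|\theta-a\|^2\le C$. If $R=\|a\|\ge2$, then (5) and (F3) give
$$e^{-n-1/10}\le\mathbb E_qe^{-\|\theta\|^2/2}\le e^{-R^2/8}+2^{-R/4}.$$
Hence $R\le Cn$ in all cases. By Jensen's inequality,
$$\Lambda(q,\Delta)\le\frac{\mathbb E_q\|\theta\|^2}{2s}\le\frac{Cn^2}s\le10\,Cn^2f(1).\qquad∎$$

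We now use the notation of Proposition 3, with $\sigma$ sufficiently large. *Stage 0* is the prior. For $1\le k\le K$, *stage $k$* is any moment at which $z_k$ is being read. At that moment, the block $z_j$ has received precision $t_j$, where $t_j=t$ for $j<k$, $t_k\in[0,t]$, and $t_j=0$ for $j>k$.

Let $g_s(r)=\int_0^re^{-sy^2/2}dy$. Integrating out the blocks shows that the tilted marginal of $x$ is proportional to $e^{-\Phi}$, where
$$\Phi(x)=U(x)+\frac\lambda2\sum_{1\le l<k}(x_l-\bar x_l)^2,\qquad U(x)=-\sum_lc_lx_l-\sum_jn_j\log g_{t_j}\big(r_j(x)\big).$$
The function $U$ is convex. Its derivative at $e_k$ in the direction $e_l-e_k$ is
$$d_l=c_k-c_l+\sum_jn_j\varphi_j\,(r_{j,k}-r_{j,l}),\qquad\varphi_j=(\log g_{t_j})'(r_{j,k}).$$
We have $0<\varphi_j\le1/r_{j,k}$, with equality when $t_j=0$.

**Lemma 3.** *At stage 0, $d_l\ge n_0/4$ for all $l\ge1$. At stage $k\ge1$, $d_l\ge m$ if $l=0$ or $l>k$, and $d_l\ge-N$ if $1\le l<k$.*

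*Proof.* At stage 0, all $\varphi_j$ equal one. Since $r_{j,l}\le1/4$ for $j\le l$, we get $d_l\ge-N_l/2+3N_l/4\ge n_0/4$. Now let $k\ge1$.

*1. Directions $l<k$.* Put $P=\sum_jn_j\varphi_j(1-r_{j,k})$. For a block $j<k$ with $r_{j,k}=S/L$, we have $t\,r_{j,k}^2=16\sigma$ and $g_t(r_{j,k})\ge1/(2\sqrt t)$. Thus $\varphi_j\le2\sqrt t\,e^{-8\sigma}\le1/8$, and these blocks contribute at most $N_k/8$ to $P$.

For the other blocks we use $\varphi_j\le1/r_{j,k}$ and (4). Those with $j<k$ contribute at most $n_kL(1+\log S)$. Those with $j\ge k$ contribute at most $2n_kL(1+\log L)$. Since $N_k\ge\sigma^2Ln_k$, it follows that $P\le N_k/4$.

Therefore $d_0=N_k/2-P\ge m$. For $1\le l<k$, we have $c_k\ge c_l$ and $r_{j,l}\le1$, so $d_l\ge-P\ge-N$.

*2. Directions $l=k+\tau$ with $\tau\ge1$.* Write $\tau'=\min(\tau,S)$. Note that $c_k-c_l=-\frac12\sum_{k<j\le l}n_j$, and that block 0 contributes nothing. We split the remaining blocks into three groups.

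- For $1\le j\le k$, the radius grows by at most $\tau'/L$, and it changes only if $1+k-j<S$. These blocks contribute at least $-n_k\tau'(1+\log S)$.

- For $k<j\le l$, put $i=1+j-k\in[2,\tau+1]$. Then $r_{j,l}/r_{j,k}\le S/L+\mathbf 1_{\{i\le L\}}\tau'/i$. Including its share of $c_k-c_l$, the block contributes
$$n_j\Big(\frac12-\frac{r_{j,l}}{r_{j,k}}\Big)\ge\frac{n_k}4-\frac{2n_k\tau'}i.$$
The total is at least $n_k\big(\tau/4-2\tau'\log(\tau+1)\big)$.

- For $j>l$, the radius does not grow, so every contribution is nonnegative. When $i=1+j-k\in[\tau+2,L]$, the contribution equals $n_j\tau/i$. The total is at least $n_k\tau\log_+\frac L{\tau+2}$.

Adding the three bounds,
$$\frac{d_l}{n_k}\ge\frac\tau4+\tau\log_+\frac L{\tau+2}-\tau'\big(1+\log S+2\log(\tau+1)\big).$$
If $\tau\le S^{5/4}$, the right-hand side is at least
$$\tau\Big[\Big(5-\tfrac54-1-\tfrac52\Big)\log S-C\Big]=\tau\Big[\tfrac14\log S-C\Big]\ge1.$$
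If $\tau>S^{5/4}$, it is at least $\tau/4-\tau^{4/5}\big(1+3\log(\tau+1)\big)\ge1$. In both cases $d_l\ge n_k\ge m$. ∎

**Lemma 4.** *We have $\eta\le8\sigma/m$. At every stage $k\ge1$, $\mathbb E(1-x_k)\le1/L$.*

*Proof.* At any stage $k$, convexity gives $U(x)-U(e_k)\ge\sum_{l\ne k}d_lx_l$, and (F4) gives $\mathbb E\Phi(x)-\Phi(e_k)\le K$.

At stage 0, Lemma 3 yields $n_0\eta/4\le K$. This is the first claim, because $4K/n_0=8\sigma/m$.

At stage $k\ge1$, Lemma 3 yields
$$\Phi(x)-\Phi(e_k)\ge m(1-x_k)+\sum_{1\le l<k}\Big[\frac\lambda2x_l^2-(\lambda\bar x_l+N+m)\,x_l\Big].$$
Since $m\le N$, each bracket is at least
$$-\frac{(\lambda\bar x_l+2N)^2}{2\lambda}\ge-\lambda\bar x_l^2-\frac{4N^2}\lambda.$$
Taking expectations,
$$m\,\mathbb E(1-x_k)\le K+\lambda\eta^2+\frac{4KN^2}\lambda\le2\sigma^3S^5+64\sigma^2S^9+8\sigma^7S^{10}.$$
For large $\sigma$, the right-hand side is at most $S^{11}=m/L$. ∎
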